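\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Egalitarian Electricity Division May Require Almost $2n$ Cuts,\\ and Saving Cuts Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the electricity supply cannot serve all $n$ households at once, connection time has to be divided among them. Let $r$ be the largest fraction of the time for which every household can be connected. We study allocations that give each household at least a fraction $r$ of its own additive utility. Baghel, Levit and Segal-Halevi showed that such an allocation may require $n-1$ cuts and is PPA-hard to compute with that many cuts. They asked whether $n-1$ cuts always suffice. We show that the answer is negative for every $n\ge4$, and that $2n-O(\log n/\log\log n)$ cuts may be required. This is optimal up to the lower-order term, since $2n-1$ cuts suffice. Deciding whether the guarantee can be met within a budget of cuts is strongly NP-hard for every polynomial-time computable budget from $n-1$ to $2n-C\log n/\log\log n$, where $C$ is a constant. With utilities encoded in binary and any fixed $0<\varepsilon<1/2$, it is NP-hard even to distinguish instances that need at most $\varepsilon n$ cuts from those that need more than $2n-n^{1/2+\varepsilon}$.
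\end{abstract}

\section{Introduction}
Where generation falls short of demand, grid operators disconnect consumers in turn. Remotely controlled meters make it possible to do this household by household, and so to take account of the hours in which each household needs power most. A usable schedule should be fair, and it should not change the set of connected households too often.

Baghel, Levit and Segal-Halevi \cite{BLS} modeled this task as a cake-cutting problem. The cake is a time interval, and several agents may share a piece as long as their total demand is within the supply. Their benchmark is the best egalitarian value $r$ attainable with uniform utilities. They observed that $r$ can also be guaranteed with arbitrary additive utilities, and asked how many cuts this takes. Their main theorem \cite[Theorem 4.1]{BLS} says that $n-1$ cuts may be needed and that the problem is PPA-hard. They left open whether $n-1$ cuts are always enough.

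Theorem~\ref{thm:main} strengthens both parts of that theorem. The table compares the results for the guarantee $r$. In it, $k$ is the number of bins in a $q$-times bin packing that attains $r$, and $C$ is an absolute constant.

\begin{center}\small
\begin{tabular}{|l|p{3.2cm}|p{8cm}|}
\hline
 & \textbf{In \cite{BLS}} & \textbf{This paper}\\ \hline
Cuts required & $n-1$ & $2n-O(\log n/\log\log n)$\\ \hline
Hardness & PPA-hard with $n-1$ cuts & strongly NP-hard for each polynomial-time computable budget from $n-1$ to $2n-C\log n/\log\log n$\\ \hline
Minimizing cuts & not studied & NP-hard to tell $\varepsilon n$ from $2n-n^{1/2+\varepsilon}$, for fixed $0<\varepsilon<1/2$ and utilities in binary\\ \hline
Cuts sufficient & $(n-1)(k-1)$ & $2n-1$\\ \hline
\end{tabular}
\end{center}

\noindent The first three rows are the main contribution. The last row is included to show that the leading term $2n$ in each of them is best possible. The key construction is a group of only $O(\log n/\log\log n)$ households whose demands place $r$ above $1/2$ by less than $1/(4n)$. With this value of $r$, almost every other household can be made to cost two cuts.

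\section{Related Work}
Oluwasuji et al.\ \cite{OMZR} studied fair load shedding at the household level using integer programming, without bounding the number of cuts. Baghel et al.\ \cite{BLS} introduced that question, together with \emph{$q$-times bin packing}, in which each demand is placed in $q$ different bins. Baghel, Ravsky and Segal-Halevi \cite{BRS24,BRS26} developed algorithms for this packing problem. In \cite{BRS24} they proved that some $q\le 2^{-n}(n+1)^{(n+1)/2}$ attains $r$, and that $q\ge n-1$ may be necessary. These results concern connection time rather than cuts under additive utilities. Our construction shows in passing that $q$ may have to be $2^{\Omega(n\log n)}$.

Stromquist and Woodall \cite{SW} proved that about $2m$ cuts suffice to find a set that $m$ measures all value at a prescribed ratio, and that this many can be necessary. Goldberg and Li \cite{GL} gave a lower bound of $2m(1-1/k)-k$ for ratios with denominator $k$. We use the counting argument of these two papers (Lemma~\ref{lem:comb}). In electricity division, however, the ratio cannot be prescribed. It is determined by the demands, and the agents that determine it count towards $n$. Producing the ratio $1/k$ with $k-1$ large households turns the Goldberg--Li bound into $2n-O(\sqrt n)$. We need far fewer households because we derive the demands from a matrix with a very large inverse. Such matrices go back to H{\aa}stad \cite{Has} and Alon and Vu \cite{AV}; we give a short variant of their construction with determinant one. For unequal entitlements, Segal-Halevi \cite{Seg} showed that $2n-2$ cuts may be needed, and Crew et al.\ \cite{CNS} showed that $3n-4$ suffice. That lower bound gives one agent almost the entire entitlement, whereas our agents all have the same guarantee.

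On the computational side, Filos-Ratsikas and Goldberg \cite{FG} proved that consensus halving is PPA-complete, which is the source of the hardness in \cite{BLS}. Filos-Ratsikas et al.\ \cite{FFGZ} proved that it is NP-hard to decide whether $m$ measures can be halved with $m-1$ cuts. Through the reduction in \cite{BLS}, this concerns a budget of $n-2$. Goldberg and Li \cite{GL} proved that exact minimization of the number of cuts is NP-hard for every ratio. Goldberg et al.\ \cite{GHIMS} ruled out nontrivial approximation for unordered items, a model in which whole items are assigned without any cuts. Our inapproximability proof combines the hardness of set cover \cite{BGLR,ABSS} with the rank-preserving matrices of Gabizon and Raz \cite{GR}.

\section{Model and notations}

\subsection{Supply and Demand}
We use the model of \cite{BLS}. The time interval is $[0,1]$ and the supply is a constant $\Sup$. Each agent $i\in[n]=\{1,\dots,n\}$ has a constant demand $0<d_i\le\Sup$. A set of agents is \emph{feasible} if its total demand is at most $\Sup$. An \emph{allocation with $b$ cuts} partitions $[0,1]$ into $b+1$ intervals, called pieces, and connects a feasible set during each piece. We write $X_i$ for the set of times at which agent $i$ is connected.

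\subsection{Utility}
The utility $u_i$ of agent $i$ is a non-atomic Borel probability measure on $[0,1]$. All subsets of time below are finite unions of intervals, and we identify sets that differ in finitely many points. The \emph{cuts} of a set are its boundary points in $(0,1)$. For non-atomic probability measures $\mu=(\mu_1,\dots,\mu_m)$, an \emph{$r$-consensus set} is a set $A$ with $\mu_j(A)=r$ for all $j$. We denote the least number of cuts of such a set by $\kappa_r(\mu)$.

\subsection{Fairness Criteria}
A \emph{lottery} is a probability distribution over feasible sets. The \emph{value} $r$ of an instance is the largest number such that some lottery includes every agent with probability at least $r$. It depends only on the supply and the demands. We call an allocation \emph{egalitarian} if $u_i(X_i)\ge r$ for all $i$. We denote by $\kappa(I)$ the least number of cuts in an egalitarian allocation for the instance $I$.

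In \cite{BLS} the word is also used for allocations that maximize $\min_i u_i(X_i)$. For those, no bound in terms of $n$ exists: consider two agents who cannot be connected together and who value alternating intervals. We call an instance \emph{tight} if the maximum of $\min_i u_i(X_i)$ is exactly $r$, so that the two meanings coincide. The instances in the main theorem of \cite{BLS} are tight, and so are those in ours.

\subsection{Key assumptions}
In computational statements, all numbers are rational and the utilities have explicitly listed piecewise-constant densities. The guarantee $r$ must be met without error. Strong NP-hardness means that hardness persists when all numerators and denominators are polynomially bounded. Whenever we put mass on an interval, we spread it uniformly.

\section{Egalitarian Electricity Division with Few Cuts}
We first construct demands with a suitable value $r$, which is a question about uniform utilities. We then add heterogeneous utilities and prove the main theorem. Finally, we prove the upper bound.

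\subsection{Different Demands, Uniform Utilities}
Let $0<r<1$. An \emph{$r$-frame} consists of an integer supply $\Sup$, agents with positive integer demands, and two lotteries $\lambda^-,\lambda^+$ over these agents. Every set drawn by $\lambda^-$ has demand exactly $\Sup-1$, every set drawn by $\lambda^+$ has demand exactly $\Sup$, and each agent $j$ satisfies
\begin{equation}\label{eq:frame}
r\Pr_{F\sim\lambda^-}[j\in F]+(1-r)\Pr_{F\sim\lambda^+}[j\in F]=r .
\end{equation}
The frame has \emph{size $\ell$} if it has at most $\ell$ agents and the two supports together contain at most $\ell+2$ sets. Let $D$ be its total demand. Multiplying \eqref{eq:frame} by $d_j$ and summing gives
\begin{equation}\label{eq:load}
r(D+1)=\Sup .
\end{equation}

We \emph{complete} a frame by adding $m\ge1$ \emph{small agents} of demand $1/m$ each. The resulting instance has value $r$. Indeed, we may connect all small agents and a set drawn from $\lambda^-$ with probability $r$, and a set drawn from $\lambda^+$ otherwise. This includes each agent with probability $r$. By \eqref{eq:load}, a better lottery would have expected demand above $\Sup$.

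For example, take $\Sup=1$ and $k-1$ agents of demand $1$, where $k\ge2$. Let $\lambda^-$ draw the empty set and let $\lambda^+$ draw a uniformly random agent. This is a $(1/k)$-frame of size $k-1$, which we call the \emph{unit frame}. The next two lemmas give much smaller frames whose ratios have large denominators.

\begin{lemma}\label{lem:matrix}
For every sufficiently large integer $Q$, one can construct in time $Q^{O(1)}$ a matrix $M\in\{0,\pm1\}^{t\times t}$ such that $\det M=1$, $t\log t=O(\log Q)$, and some entry of $M^{-1}$ has absolute value at least $Q$.
\end{lemma}
\begin{proof}
For $g\ge2$, let $\mathcal P$ be the family of subsets of $[3g]$ with at most $g$ elements, listed by increasing size. The list ends with the $L=L_g=\binom{3g}{g}$ sets $\alpha_1,\dots,\alpha_L$ of size $g$. Since $\binom{3g}{i-1}\le\frac12\binom{3g}{i}$ for $1\le i\le g$, we have $t:=|\mathcal P|\le2L$.

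For $\alpha\in\mathcal P$, define $z_\alpha,p_\alpha\in\{0,1\}^{\mathcal P}$ as follows: $z_\alpha(x)=1$ if and only if $\alpha\subseteq x$, and $p_\alpha(x)=1$ if and only if $|\alpha\cap x|$ is odd. By the binomial theorem,
\begin{equation}\label{eq:parity}
p_\alpha=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}z_\beta .
\end{equation}
The matrix with rows $z_\alpha$ is triangular with unit diagonal. Obtain $M$ from it by replacing the row $z_{\alpha_{j+1}}$ with $z_{\alpha_{j+1}}-p_{\alpha_j}$, for each $1\le j<L$. The entries of $M$ lie in $\{0,\pm1\}$. By \eqref{eq:parity}, each replacement subtracts a combination of earlier original rows, so $\det M=1$.

Let $\xi$ be the column of $M^{-1}$ indexed by $\alpha_1$. Then $z_\beta\cdot\xi=0$ whenever $|\beta|<g$. Also $z_{\alpha_j}\cdot\xi=\xi_{\alpha_j}$ for every $j$. Hence $\xi_{\alpha_1}=1$, and \eqref{eq:parity} gives $\xi_{\alpha_{j+1}}=(-2)^{g-1}\xi_{\alpha_j}$. So $|\xi_{\alpha_L}|=2^{(g-1)(L-1)}$.

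Choose the least $g$ with $(g-1)(L_g-1)\ge\log_2Q$. As $L_g<7L_{g-1}$, minimality gives $gL_g=O(\log Q)$. As $t\le2^{3g}$, we get $t\log t=O(\log Q)$.
\end{proof}

\begin{lemma}\label{lem:frame}
For every sufficiently large integer $Q$, one can construct in time $Q^{O(1)}$ an $r$-frame of size $O(\log Q/\log\log Q)$ with supply $W+1$ and
\[
r=\frac{W+1}{2W+1}=\frac12+\frac1{4W+2},
\]
where $W$ is an integer with $Q\le W\le Q^{O(1)}$.
\end{lemma}
\begin{proof}
Take $M$ from Lemma~\ref{lem:matrix}. Its inverse is an integer matrix. By trying all $4^t$ possibilities, find $\sigma,\tau\in\{\pm1\}^t$ that maximize $W=\sigma^{\top}M^{-1}\tau$. The entry $(M^{-1})_{ij}$ is the average of $\sigma_i\tau_j\,\sigma^{\top}M^{-1}\tau$ over all sign vectors, so $W\ge Q$. The cofactor formula gives $W\le t\cdot t!=Q^{O(1)}$.

Change the signs of rows and columns of $M$ so that the maximum is attained at $\sigma=\tau=\one$. By maximality, the integer vectors $w=M^{-1}\one$ and $y^{\top}=\one^{\top}M^{-1}$ are nonnegative. They satisfy
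\[
Mw=\one,\qquad y^{\top}M=\one^{\top},\qquad \sum_j w_j=\sum_i y_i=W .
\]
Set $\Sup=W+1$. For each $j$ with $w_j>0$, create a pair of agents of demand $w_j$ each.

For $e\in\{0,\pm1\}^t$, let $F(e)$ be a random set containing $1+e_j$ members of pair $j$. A single fair coin decides whether the first or the second member is taken from all pairs with $e_j=0$. The demand of $F(e)$ is $W+e\cdot w$, and each member of pair $j$ belongs to $F(e)$ with probability $(1+e_j)/2$.

Let $\lambda^-$ draw $F(0)$, whose demand is $\Sup-1$. Let $\lambda^+$ draw $F(e)$, where $e$ is row $i$ of $M$ with probability $y_i/W$. This set has demand $\Sup$, and the expectation of each $e_j$ is $1/W$. Since $1-r=W/(2W+1)$, the left side of \eqref{eq:frame} equals
\[
\frac r2+\frac{W}{2W+1}\cdot\frac{W+1}{2W}=r .
\]
There are at most $2t$ agents and at most $2t+2$ sets, so the frame has size $2t=O(\log Q/\log\log Q)$.
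\end{proof}

\begin{corollary}
There are instances with $n$ agents in which a $q$-times bin packing with $k$ bins can have $q/k=r$ only if $q\ge2^{\Omega(n\log n)}$.
\end{corollary}
\begin{proof}
Take $Q=\lceil n^{\gamma n}\rceil$ for a small constant $\gamma>0$. For large $n$ the frame has fewer than $n$ agents, so it can be completed to $n$ agents. The fraction $(W+1)/(2W+1)$ is in lowest terms, so $q>Q$.
\end{proof}

\subsection{Different Demands, Additive Utilities}
We begin with the question of \cite{BLS} in its original form.

\begin{proposition}\label{prop:small}
Every instance with $n$ agents has an egalitarian allocation with at most $n-1$ cuts if and only if $n\le3$.
\end{proposition}
\begin{proof}
Let $n\le3$. If $[n]$ is feasible, no cut is needed. If no pair is feasible, then $r=1/n$, and a connected proportional division \cite{EP} suffices. Two cases remain, both with $n=3$.

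If some pair is feasible and another is not, then $r=1/2$. The feasible pair finds a consensus halving with at most two cuts \cite{Alon}, and the third agent chooses a half. If all pairs are feasible, then $r=2/3$. Each agent marks a prefix worth $1/3$, and the agent with the longest prefix is disconnected during it. The other two value the remainder at most $2/3$. They split it by cut-and-choose into disconnection periods worth at most $1/3$ to each.

Now let $n\ge4$ and $k=n-1$. Complete the unit frame with two small agents, so that $r=1/k$. Split the time into consecutive intervals $G_0,P_1,G_1,P_2,G_2$. Small agent $i$ values only $P_i$. The $k-1$ frame agents put mass $0.6/k$ on each of $G_0,G_2$ and mass $(k-1.2)/k$ on $G_1$. A frame agent can only be connected alone.

Suppose an egalitarian allocation has at most $n$ pieces. Let $J_i$ be a piece that serves small agent $i$ and overlaps $P_i$. If $J_1=J_2$, the frame agents together receive at most $1.2/k<(k-1)/k$, which is too little. Otherwise, each frame agent has exactly one piece. A piece to the left of $J_1$ or to the right of $J_2$ is worth less than $1/k$, so all their pieces lie between $J_1$ and $J_2$. They then receive at most $(k-1.2)/k$ in total, which is again too little.
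\end{proof}

For stronger bounds, we relate electricity division to consensus sets. Given an $r$-frame and measures $\mu=(\mu_1,\dots,\mu_m)$, let $I(\mu)$ be the completion with $m$ small agents in which small agent $j$ has utility $\mu_j$, and every frame agent has utility $\bar\mu=\frac1m\sum_j\mu_j$. The use of the average is taken from \cite{BLS}, whose reduction corresponds to the unit frame with $k=2$.

\begin{lemma}\label{lem:reduction}
For an $r$-frame of size $\ell$, the instance $I(\mu)$ is tight, and
\[
\kappa_r(\mu)\le\kappa(I(\mu))\le\kappa_r(\mu)+\ell .
\]
\end{lemma}
\begin{proof}
Suppose an allocation gives every agent at least $r'\ge r$. Let $A$ be the union of the pieces in which some small agent is connected. Then $\mu_j(A)\ge r'$ for all $j$. During $A$, the connected frame agents have an integer total demand below $\Sup$, hence at most $\Sup-1$. Integrating their total demand against $\bar\mu$ gives
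\[
r'D\le\Sup-\bar\mu(A)\le\Sup-r' .
\]
By \eqref{eq:load}, this forces $r'=r$ and $\bar\mu(A)=r$. Hence $\mu_j(A)=r$ for all $j$. Every cut of $A$ is a cut of the allocation, which proves the first inequality.

Conversely, let $A$ be an $r$-consensus set; one exists by \cite{SW}. Connect all small agents during $A$. Split $A$ from left to right into parts of $\bar\mu$-measure $r\lambda^-(F)$, one for each set $F$ in the support of $\lambda^-$, and also connect $F$ during its part. Split the complement of $A$ in the same way, using the measures $(1-r)\lambda^+(F)$. This adds at most $\ell$ cuts, and by \eqref{eq:frame} every agent receives $r$.
\end{proof}

Our measures live on \emph{combs}. A comb is an interval divided alternately into \emph{sites} and \emph{gaps}, starting and ending with a site. A set \emph{touches} an interval if their intersection has positive length, and \emph{covers} it if it contains it.

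\begin{lemma}[cf.\ \cite{SW,GL}]\label{lem:comb}
Suppose a subset of a comb has $c$ components, touches $a$ sites and covers $b$ gaps. Then there are at most $b+c$ pairs consisting of a component and a site that it touches. The set has at least $2c-2\ge2(a-b)-2$ cuts in the interior of the comb.
\end{lemma}
\begin{proof}
A component that touches $j$ sites covers at least $j-1$ gaps. Summing over the components gives the first claim, and hence $a\le b+c$. At most two of the $2c$ endpoints are ends of the comb.
\end{proof}

A first application shows that a budget of $n-1$ cuts can cost about half of the guarantee.

\begin{proposition}\label{prop:approx}
For every large $n$ there is an instance in which, for each $0<\rho\le1$, giving every agent at least $\rho r$ requires at least $2\rho n-O(\sqrt n)$ cuts. In particular, with $n-1$ cuts some agent receives at most $(1/2+O(n^{-1/2}))\,r$.
\end{proposition}
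\begin{proof}
Complete the unit frame with $k=\lceil\sqrt n\rceil$ by $m=n-k+1$ small agents. On a comb with $m$ sites, small agent $j$ values only site $j$, and the frame agents put mass $1/(m-1)$ on each gap. The set $A$ of times when some small agent is connected must touch all sites. The frame agents are connected one at a time outside $A$, and need $\rho(1-1/k)$ in total. So $A$ covers at most $(m-1)(1-\rho(1-1/k))$ gaps. By Lemma~\ref{lem:comb}, it has at least $2\rho(n-k)(1-1/k)$ cuts.
\end{proof}

For an integer function $B$, \emph{electricity division with budget $B$} is the following problem.

\medskip
INPUT: an instance $I$ with $n$ agents, its value $r$, and a lottery that attains $r$.

OUTPUT: whether $\kappa(I)\le B(n)$.
\medskip

\noindent The lottery is part of the input, so the hardness below does not come from the difficulty of bin packing.

\begin{theorem}\label{thm:main}
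There is a constant $C$ such that the following hold, with $\Lambda(n)=C\log n/\log\log n$.
\begin{enumerate}
\item[(a)] For every sufficiently large $n$, some instance $I$ with $n$ agents has $\kappa(I)\ge2n-\Lambda(n)$.
\item[(b)] If $B$ is computable in polynomial time and $n-1\le B(n)\le2n-\Lambda(n)$ for all large $n$, then electricity division with budget $B$ is strongly NP-hard.
\item[(c)] For every fixed $0<\varepsilon<1/2$, with the same input and with utilities encoded in binary, it is NP-hard to distinguish $\kappa(I)\le\varepsilon n$ from $\kappa(I)>2n-n^{1/2+\varepsilon}$.
\end{enumerate}
All three parts hold for tight instances with piecewise-constant utilities, in which the supply and the demands are integers bounded by a polynomial in $n$.
\end{theorem}

Every instance in the proof has the form $I(\mu)$, so it is tight. Multiplying the supply and the demands by the number of small agents makes them polynomially bounded integers.

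\begin{proof}[Proof of part (a)]
Take the frame of Lemma~\ref{lem:frame} with $Q=n$. Let $\ell'=O(\log n/\log\log n)$ be its number of agents, and put $h=n-\ell'-1$. Use a comb with $2h$ sites. For $j\in[h]$, the measure $\mu_j$ puts mass $1/2$ on each of the sites $2j-1$ and $2j$. The measure $\mu_{h+1}$ puts equal mass on the $2h-1$ gaps. The instance $I(\mu)$ has $n$ agents.

Since $r>1/2$, an $r$-consensus set touches all $2h$ sites. Since $r-1/2<1/(4h-2)$, we have $r(2h-1)<h$, so the set covers at most $h-1$ gaps. Lemmas~\ref{lem:reduction} and~\ref{lem:comb} give $\kappa(I(\mu))\ge2h=2n-2\ell'-2$.
\end{proof}

\begin{proof}[Proof of part (b)]
We reduce from 3-SAT with three distinct literals per clause. Let $h_0$ be a sufficiently large upper bound on the numbers of variables and clauses. Put $n=h_0^2$ and take the frame of Lemma~\ref{lem:frame} with $Q=n$. Let $\ell$ be its size. Write $\theta=1/(16W+8)$, so that $r=1/2+4\theta$.

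\emph{One block.} Let $h_0\le h\le n-2$. Add unused variables and repeat clauses until the formula has $h$ variables $x_1,\dots,x_h$ and $h$ clauses. Take a comb whose $2h+4$ sites are, in order,
\[
D_1,\ C_1,\dots,C_h,\ D_2,\ D_3,\ D_4,\ P_1,\dots,P_h .
\]
Divide each site $C_j$ into $8W-3$ \emph{slots} separated by \emph{spacers}. Two of its slots represent the literals $x_j$ and $\neg x_j$. Define $h+3$ measures:
\begin{itemize}
\item The measure $f_1$ puts $1/2$ on each of $D_1,D_3$, and $f_2$ puts $1/2$ on each of $D_2,D_4$.
\item For $j\in[h]$, the measure $\mu_j$ puts $1/2$ on $P_j$. It puts $3\theta$ on the left half of each literal slot of $C_j$, and $\theta$ on each other slot of $C_j$. It also puts $\theta$ on the right half of the slot of each literal in clause $j$. Its total mass is $1/2+(6+(8W-5)+3)\theta=1$.
\item The measure $\nu$ puts $r/(h+2)$ on each of the $2h+3$ gaps, and divides its remaining mass equally among the spacers. This remainder is positive, because $W>h+1$ implies $r<1/2+1/(4h+6)=(h+2)/(2h+3)$.
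\end{itemize}

Suppose the formula is satisfiable. Fix a satisfying assignment, and let $s_j\in\{1,2,3\}$ be the number of true literals in clause $j$. Form a set $A$ from the following intervals:
\begin{itemize}
\item the initial part of $D_1$ with $f_1$-mass $4\theta$;
\item in each $C_j$, the right half of the slot of the true literal, together with the adjacent part of its left half with $\mu_j$-mass $(4-s_j)\theta$;
\item the final part of $D_2$ with $f_2$-mass $4\theta$, together with the rest of the comb to its right.
\end{itemize}
The set $A$ covers $h+2$ gaps and avoids all other gaps and all spacers, so $\nu(A)=r$. Every other measure gives it $1/2+4\theta$. Thus $A$ is an $r$-consensus set. It has $2h+2$ interior cuts and reaches both ends of the comb.

Conversely, let $A$ be an $r$-consensus set with at most $2h+2$ interior cuts. It has $c\le h+2$ components and, because of $\nu$, covers $b\le h+2$ gaps. It touches every site, since otherwise some measure would give it at most $1/2+3\theta$. By Lemma~\ref{lem:comb}, $b+c\ge2h+4$. Therefore $b=c=h+2$, and each site is touched by exactly one component. The covered gaps already have $\nu$-mass $r$, so $A$ touches no spacer. Hence it touches exactly one slot in each $C_j$.

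Set $x_j$ to true if and only if its slot is touched. Then every touched literal slot represents a true literal. Apart from the right halves of the three slots of clause $j$, the set $A$ has $\mu_j$-mass at most $1/2+3\theta<r$. So one of those three slots is touched, and clause $j$ is satisfied.

\emph{Matching the budget.} Write $B=B(n)$, and put
\[
T=\ell+2,\qquad H=\lfloor(B-2T-\ell)/2\rfloor .
\]
For large $h_0$ we have $Th_0\le H\le n-2$. Write $H=h_1+\dots+h_T$ with each $h_i\ge h_0$. Place $T$ blocks with these parameters side by side, each with its own measures. This gives $H+3T$ measures. Choose $C$ so that $\Lambda(n)\ge5\ell+8$ for all large $n$. Then
\[
H+3T+\ell\le B/2+5\ell/2+4\le n .
\]
Add copies of one measure until the instance $I=I(\mu)$ has exactly $n$ agents. This does not change the consensus sets.

If the formula is satisfiable, the sets constructed above join without cuts between the blocks. Lemma~\ref{lem:reduction} then gives $\kappa(I)\le2H+2T+\ell\le B$. Otherwise, block $i$ needs at least $2h_i+3$ interior cuts, so
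\[
\kappa(I)\ge2H+3T=2H+2T+\ell+2>B .
\]

Finally, give all intervals of the finest subdivision the same length. There are polynomially many of them, because $W=n^{O(1)}$. On each of them, the masses of all measures have a common denominator $n^{O(1)}$. So all densities, including that of $\bar\mu$, have polynomially bounded numerators and denominators. The same holds for $r$ and the lottery.
\end{proof}

Part (c) uses two tools. The first is a theorem of Bellare et al.\ \cite{BGLR}, in the form stated by Arora et al.\ \cite{ABSS}. \emph{For every constant $c>1$, given a set system and a positive integer $K$, it is NP-hard to distinguish the case in which some $K$ sets partition the universe from the case in which every cover uses at least $cK$ sets.} The second is an integer version of a lemma of Gabizon and Raz \cite{GR}.

\begin{lemma}\label{lem:rank}
Given positive integers $s$ and $U$, one can construct in time polynomial in $s$ and $U$ a positive rational $s\times U$ matrix $G$ with $G\one=\one$ that is injective on every subspace of $\mathbb R^U$ spanned by at most $s$ vectors from $\{0,1\}^U$.
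\end{lemma}
\begin{proof}
Let $\omega=U^{2U}+1$ and $G_{ia}=\omega^{ia}/\sum_{b=1}^U\omega^{ib}$. Take linearly independent vectors $y_1,\dots,y_d\in\{0,1\}^U$ with $1\le d\le s$. Put $Y_j(x)=\sum_a y_{ja}x^a$ and $\Delta(x)=\det(Y_j(x^i))_{i,j\le d}$. It is enough to show that $\Delta(\omega)\ne0$.

A change of basis multiplies $\Delta$ by a nonzero constant and makes the degrees $a_1,\dots,a_d$ of the polynomials strictly increasing. The term of the determinant for a permutation $\pi$ then has degree $\sum_i i\,a_{\pi(i)}$, which is maximized only by the identity. So $\Delta$ is a nonzero polynomial. The coefficients of the original $\Delta$ are integers of absolute value at most $d!\,U^d<\omega$. A positive integer root must divide the lowest nonzero coefficient, so $\omega$ is not a root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix an integer $c\ge3/\varepsilon$ and take an instance of the set cover problem above. We may assume that its sets cover the universe and that $K$ is at most their number. Append all singletons to the list of sets, which preserves both cases. Let $N$ be the length of the list. By repeating original sets, we may assume that $N$ is large.

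Give each original set weight $1/N$. Give each appended singleton the weight that makes the total weight on its element equal to $1$. All weights are then at least $1/N$.

Put $k=N^c$ and $s=cKk^2$, and take $k^2$ disjoint copies of the system. Let $\Gamma$ be the resulting incidence matrix, with $U$ rows for the elements and $Nk^2$ columns for the sets. The weight vector $z^*$ satisfies $\Gamma z^*=\one$. In the first case, $s/c$ sets partition the universe. In the second case, every cover has at least $s$ sets.

Use the unit frame with $r=1/k$, and a comb with one site for each set. Take $G$ from Lemma~\ref{lem:rank}. For $i\in[s]$, the measure $\mu_i$ puts mass $(G\Gamma)_{ij}z^*_j$ on site $j$. Its total mass is $(G\one)_i=1$. The measure $\mu_{s+1}$ puts equal mass on the $Nk^2-1$ gaps. The instance $I=I(\mu)$ is constructed in polynomial time and has $n=s+k$ agents. Since $k\le\sqrt n$, we have $Nk\le n^{1/2+\varepsilon/6}$.

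For a set $A$, let $z_j$ be $z_j^*$ times the fraction of site $j$ that lies in $A$. Then $(\mu_1(A),\dots,\mu_s(A))^{\top}=G\Gamma z$.

In the first case, choose in each site of the partition a subinterval with $z_j=r$. This is possible because $r\le1/N\le z^*_j$. Then $G\Gamma z=r\one$. Add at most $Nk$ intervals inside gaps to give $\mu_{s+1}$ the value $r$. By Lemma~\ref{lem:reduction},
\[
\kappa(I)\le2s/c+2Nk+k\le\tfrac23\varepsilon n+3n^{1/2+\varepsilon/6}\le\varepsilon n .
\]

In the second case, let $A$ be any $r$-consensus set, so that $G(\Gamma z-r\one)=0$. Suppose $A$ touches fewer than $s$ sites. Then $\Gamma z-r\one$ lies in the span of at most $s$ vectors from $\{0,1\}^U$, and Lemma~\ref{lem:rank} gives $\Gamma z=r\one$. The sets of the touched sites would thus form a cover with fewer than $s$ sets, which is impossible. So $A$ touches at least $s$ sites. Because of $\mu_{s+1}$, it covers at most $Nk-1$ gaps. Lemmas~\ref{lem:reduction} and~\ref{lem:comb} give
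\[
\kappa(I)\ge2(s-Nk)\ge2n-4n^{1/2+\varepsilon/6}>2n-n^{1/2+\varepsilon}.\qedhere
\]
\end{proof}

An allocation can be checked in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds an egalitarian allocation with at most $2n-n^{1/2+\varepsilon}$ cuts, even under the promise that $\varepsilon n$ cuts suffice.

\subsection{A Nearly Matching Upper Bound}
The following proof uses the cyclic-group method behind Alon's necklace-splitting theorem \cite{Alon}. As in \cite{SW,GL}, it produces several equally good allocations and keeps one with few cuts. The operation of deleting a letter from its cycle is the one that Visy \cite{Visy} uses to study the transposition norm on symmetric groups.

\begin{proposition}\label{prop:upper}
Every instance with $n$ agents has an allocation with at most $2n-1$ cuts that gives each agent at least $r$.
\end{proposition}
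\begin{proof}
Let $p$ be a prime, let $F_1,\dots,F_p$ be feasible sets, possibly repeated, and let $x_i$ be the fraction of them that contain $i$. We show that the utility vector $x$ is attained with at most $2n-1$ cuts. This suffices for two reasons. As $p$ grows, such vectors approximate the inclusion probabilities of an optimal lottery. Also, the utility vectors attainable with at most $2n-1$ cuts form a compact set, being a finite union of continuous images of a simplex.

Give the symmetric group $\Sym_p$ the word metric generated by all transpositions. It is invariant under multiplication on either side. For $2\le j\le p$, define $\phi_j:\Sym_j\to\Sym_{j-1}$ by $\phi_j(\sigma)=(j\ \sigma(j))\,\sigma$, where $(j\ j)$ is the identity. This map moves each permutation by distance at most $1$. It also does not increase distances. To see this, let $\tau=(a\ b)\sigma$ and consider
\[
\phi_j(\tau)\phi_j(\sigma)^{-1}=(j\ \tau(j))\,(a\ b)\,(j\ \sigma(j)).
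\]
If $\sigma(j)\notin\{a,b\}$, this is a conjugate of $(a\ b)$. Otherwise, it fixes $j$ and every point outside $\{a,b,j\}$. In both cases it is the identity or a transposition.

Let $E_h$ be the space of step functions $\pi:[0,1]\to\Sym_p$ whose jumps have total length at most $h$. The distance between two functions is the measure of the set where they differ, taken under the sum of Lebesgue measure and all the $u_i$. We claim that the inclusion $E_h\subseteq E_{h+1}$ is null-homotopic. Apply $\phi_p$ to the values of $\pi$ on $[0,s]$, and let $s$ run from $0$ to $1$. This is continuous in $(\pi,s)$, because the measures are non-atomic. Only the jump at $s$ can grow, and it grows by at most $1$. At $s=1$ the function is again in $E_h$ and takes values in $\Sym_{p-1}$. Repeating with $\phi_{p-1},\dots,\phi_2$ ends at the constant identity function, which proves the claim.

The group $\mathbb Z_p$ acts on $E_h$ through right multiplication by a $p$-cycle. Let $J_h$ be the join of $h+1$ copies of $\mathbb Z_p$. By induction, there is an equivariant map $J_h\to E_h$. For $h=0$, use the orbit of a constant function. The space $J_{h+1}$ consists of $p$ cones over $J_h$. Extend the map to one cone by the null-homotopy, and to the others by equivariance.

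Each $\pi\in E_h$ defines $p$ allocations, where allocation $a$ connects $F_{\pi(t)(a)}$ at time $t$. Their utility vectors average to $x$. Subtracting $x$ from each gives a continuous equivariant map from $E_h$ to the space of $p$-tuples of vectors in $\mathbb R^n$ with sum zero. That space has dimension $n(p-1)$, and $\mathbb Z_p$ acts freely on its unit sphere because $p$ is prime.

Take $h=n(p-1)$. By Dold's theorem \cite{Dold}, there is no equivariant map from the $(h-1)$-connected space $J_h$ to an $(h-1)$-dimensional sphere with a free action. So for some $\pi\in E_h$, all $p$ allocations have utility vector $x$. Each transposition changes at most two of the allocations, so they have at most $2h$ cuts in total. One of them has at most $2h/p<2n$ cuts.
\end{proof}

\noindent These results leave the following questions open:
\begin{enumerate}
\item[(a)] Is the worst-case number of cuts $2n-O(1)$, or is an unbounded saving always possible?
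\item[(b)] Can $r/2$ always be guaranteed with $n-1$ cuts? By Proposition~\ref{prop:approx}, no larger constant fraction can.
\item[(c)] Given an optimal lottery, can an egalitarian allocation with $2n-1$ cuts be found in polynomial time?
\end{enumerate}

\section{Conclusion and Future Work}
Guaranteeing each household the uniform-utility value $r$ under additive utilities takes between $2n-O(\log n/\log\log n)$ and $2n-1$ cuts in the worst case. We have not determined the exact number. Deciding whether a budget of cuts suffices is strongly NP-hard from $n-1$ up to the same distance from $2n$. Among the $n$ agents in these two constructions, all but $O(\log n/\log\log n)$ have equal demands, so a few exceptional consumers are enough to cause the difficulty.

Our hardness proofs rely on meeting the guarantee without error, and on utilities that vary quickly over time. It would be useful to know which efficient algorithms become possible when a small loss of utility is allowed, or when utilities resemble measured household consumption.

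\end{document}
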